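# How Thin Can the Ellipsoids Be in the Double Projection Method?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double projection method of Chrétien and Bondon obtains strong convergence by projecting onto ellipsoids of fixed aspect ratio, stretched between an anchor and the constraint sets. We fix the anchor at the origin of an infinite-dimensional Hilbert space and determine how fast a nonincreasing sequence of aspect ratios $\gamma_n$ may tend to zero. For proximinal sets star-shaped about the anchor, strong convergence is guaranteed if and only if $\liminf\gamma_n^2\log n>0$. For closed convex sets containing the anchor, it is guaranteed if $\liminf n\gamma_n>0$, and can fail whenever $n\gamma_n\to0$. For proximinal cones and without extrapolation, it is guaranteed if and only if $\sum\gamma_n^2/n=\infty$, which is also exactly when every infeasible starting point is sent to the origin.

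**Keywords:** projection methods; nonconvex sets; ellipsoids; strong convergence; lower bounds

## 1. Introduction

### 1.1. Background and Goal of the Paper

Alternating projections between two intersecting closed convex sets converge weakly [2], but Hundal [3] showed that they need not converge in norm. His example was simplified in [4], adapted to averaged projections in [5], and recently rebuilt on a Gaussian curve by Bauschke and Tung [6]. Norm convergence is restored if the sets are uniformly convex [7,8], or if the iteration is modified as in [9,10].

Chrétien and Bondon [1, Section 4] proposed a remedy that also applies to unions of convex sets. After computing a nearest point $p$, they project onto an ellipsoid whose main axis joins $p$ to a known anchor. Their Theorem 2 gives strong convergence for every fixed aspect ratio $\gamma\in(0,1)$, and their experiments use very thin ellipsoids. At $\gamma=0$ one recovers the ordinary projection method, together with its counterexamples.

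Our goal is to locate the transition by letting the aspect ratio depend on the iteration, a question that we have not seen studied. We also ask when the limit is merely the anchor, which was known to be feasible from the outset.

### 1.2. Preliminaries on Star-Shaped Sets and Ellipsoids

Let $\mathcal H$ be a real separable Hilbert space of infinite dimension. The dimension matters only for the counterexamples. Throughout, $(S_i)_{i\in I}$ is a finite family of subsets that are *proximinal* (nearest points exist) and *star-shaped* ($[0,z]\subset S_i$ for every $z\in S_i$). Being unions of segments, such sets fall under [1, Theorem 2] with constant anchor $0$. A *cone* is a set stable under nonnegative scalings, and need not be convex. Put
$$S=\bigcap_{i\in I}S_i,\qquad D(x)=\max_{i\in I}d(x,S_i).$$
The function $D$ is $1$-Lipschitz, and $D(tx)\le tD(x)$ for $t\in[0,1]$, with equality for cones.

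For $p=\rho e$ with $\rho>0$ and $|e|=1$, the ellipsoid with axis $[0,p]$ and aspect ratio $\gamma$ is
$$E_\gamma(p)=\{\xi e+w:\ w\perp e,\ |w|^2\le\gamma^2\xi(\rho-\xi)\}.$$
We set $E_\gamma(0)=\{0\}$. The letters $c$ and $C$ denote positive constants that may change between occurrences and do not depend on the running indices.

### 1.3. The Projection Algorithm

**Definition 1.** Let $(\gamma_n)$ be a sequence in $(0,1)$. Given $x_n$, choose a nonempty set $I_n\subset I$. For $i\in I_n$, choose a nearest point $p_{i,n}$ to $x_n$ in $S_i$, and let $q_{i,n}$ be the projection of $x_n$ onto $E_{\gamma_n}(p_{i,n})$. Set
$$x_{n+1}=x_n-\sum_{i\in I_n}t_{i,n}v_{i,n},\qquad v_{i,n}=x_n-q_{i,n},\qquad t_{i,n}=\lambda_n\alpha_{i,n}.\tag{1}$$
The sequence $(x_n)$ is a *run* if there are $M\in\mathbb N$ and $\alpha,\lambda>0$ such that, for every $n$,

- C₁. $I=I_n\cup\dots\cup I_{n+M}$;
- C₂. $\alpha_{i,n}\ge\alpha$ and $\sum_{i\in I_n}\alpha_{i,n}=1$;
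- C₃. $\lambda_n\ge\lambda$ and $\big|\sum_i t_{i,n}v_{i,n}\big|^2\le\sum_i t_{i,n}|v_{i,n}|^2$.

A run is *non-extrapolated* if $\lambda_n\le1$ for all $n$. The last inequality in C₃ is then automatic. We write $d_{i,n}=d(x_n,S_i)$ and $D_n=D(x_n)$.

**Remark 1.** Definition 5 of [1] also requires $\mathrm{Card}(I_n)>1$, and tests whether some $q_{j,n}$ lies in $\bigcap_{i\in I_n}S_i$. A successful test either enlarges $I_n$ or stops at a solution, so that version produces a run unless it stops. In our counterexamples the test never succeeds, and the cardinality requirement can be met by listing each set twice.

### 1.4. Our Contributions

For a fixed anchor and nonincreasing aspect ratios, we obtain three thresholds.

- Theorem 1 extends [1, Theorem 2] to aspect ratios of order $1/\sqrt{\log n}$, and shows that no further thinning is possible.
- Theorem 2 concerns non-extrapolated runs on cones. A choice of aspect ratios guarantees strong convergence exactly when it sends every infeasible starting point to zero.
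- Theorem 3 shows that convexity lowers the threshold to order $1/n$.

Section 6 draws the consequences for the version of Cadzow's method [12] proposed in [1].

Leading the iterates along a weakly null curve is Hundal's idea [3]. Our nonconvex sets are laid out piece by piece along a path, in the spirit of the planar example of Bauschke and Noll [11]. Following [6], we use the Gaussian curve associated with an orthonormal sequence $(e_j)$:
$$u(s)=e^{-s^2/2}\sum_{j\ge0}\frac{s^j}{\sqrt{j!}}\,e_j,\qquad\langle u(s),u(t)\rangle=e^{-(s-t)^2/2},\qquad u(s)\rightharpoonup0\quad(s\to\infty).\tag{2}$$
The earlier examples concern exact projections. Here each ellipsoid also pulls the iterate towards the anchor, and the main task is to control the total pull.

## 2. The Ellipsoid Framework

### 2.1. Projection onto One Ellipsoid

Let $p=\rho e\ne0$ be a nearest point to $x$ in a star-shaped set. Then $x-p=\sigma e+w$ with $\sigma\ge0$ and $w\perp e$. Let $d=|x-p|$, let $q$ be the projection of $x$ onto $E_\gamma(p)$, and let $v=x-q$. Note that $|v|\le d$.

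**Lemma 1.** *There are $\beta\in[0,1)$ and $s\in[0,\rho/2)$ such that $q=p-se+(1-\beta)w$ and, with $A=\sigma+s$,*
$$(1-\beta)^2|w|^2=\gamma^2s(\rho-s),\qquad\beta\gamma^2(\rho-2s)=2(1-\beta)A.\tag{3}$$
*With $\kappa=\beta\big(\gamma^2/2+(1-\gamma^2)s/\rho\big)$, we have*
$$v=Ae+\beta w=\beta(x-p)+\kappa p,\qquad\gamma^2\beta/2\le\kappa\le\beta/2,\qquad\kappa\rho\le A,\tag{4}$$
$$\langle v,x\rangle\ge\max\{|v|^2,\ \tfrac34d^2,\ A\rho\}.\tag{5}$$

**Proof.** The point $x$ is not interior to the ellipsoid, so $q=(\rho-s)e+w'$ lies on its boundary. The Lagrange condition gives $t\ge0$ with $w-w'=2tw'$ and $\sigma+s=t\gamma^2(\rho-2s)$. This forces $s<\rho/2$ and gives (3) with $\beta=2t/(1+2t)$.

Next, $v-\beta(x-p)=(A-\beta\sigma)e$. By (3), $A-\beta\sigma=(1-\beta)A+\beta s=\kappa\rho$, and (4) follows.

Since $0\in E_\gamma(p)$, we have $\langle v,x\rangle\ge|v|^2$. Also $\langle v,x\rangle=A(\rho+\sigma)+\beta|w|^2\ge A\rho$. Finally, $q$ lies in the ball with diameter $[0,p]$, and $\rho^2\le|x|^2-d^2$. Hence
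$$\langle q,x\rangle\le\tfrac12\langle p,x\rangle+\tfrac12\rho|x|\le\tfrac14|x+p|^2\le|x|^2-\tfrac34d^2.\qquad\square$$

When $p=0$ we put $\beta=1$, $\kappa=1/2$, $A=0$ and $w=x$. Then (4) and (5) remain valid.

If the set is a cone and $p\neq0$, then $\sigma=0$, and $\tau=d/\rho$ is the tangent of the angle between $x$ and $p$.

**Lemma 2.** *In this case,*
$$\beta\ge\tfrac14\min\{1,\tau^2/\gamma^4\},\qquad\kappa\le(\gamma\tau)^{2/3},\qquad\kappa\le\beta\big(\gamma^2+(\gamma\tau)^{2/3}\big).$$
*If $\tau\le1/4$, then also $\beta\le6\min\{1,\tau^2/\gamma^4\}$.*

**Proof.** Here $s=A=\kappa\rho$, so $\kappa\le\tau$, and (3) yields
$$\beta(1-\kappa)(1-2\kappa)=2(1-\beta)^3\tau^2/\gamma^4,\qquad\beta\gamma\tau(1-2\kappa)=2\kappa^{3/2}\sqrt{1-\kappa}.$$
The first identity gives both bounds on $\beta$, the lower one being trivial when $\beta\ge1/2$. The second gives $\kappa^{3/2}\le\gamma\tau$. Lastly, $\kappa\le\beta(\gamma^2+\kappa)$ by the definition of $\kappa$. $\square$

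### 2.2. Estimates along a Run

Attach the indices $(i,n)$ to the quantities above, and put
$$\ell_n=\sum_{i\in I_n}t_{i,n}\langle v_{i,n},x_n\rangle,\qquad\eta_n=\sum_{i\in I_n}t_{i,n}\kappa_{i,n}.$$
By (4),
$$x_{n+1}=(1-\eta_n)x_n-\sum_{i\in I_n}t_{i,n}(\beta_{i,n}-\kappa_{i,n})(x_n-p_{i,n}).\tag{6}$$
The method thus resembles Halpern's iteration [9], with a coefficient $\eta_n$ dictated by the geometry.

**Lemma 3.** *Along every run, $|x_n|$ is nonincreasing, $\sum\ell_n<\infty$ and $\sum D_n^2<\infty$. In particular, a strong limit lies in $S$. If $\lim|x_n|>0$, then $\sum\eta_n<\infty$.*

**Proof.** By C₃ and (5), $|x_{n+1}-x_n|^2\le\ell_n$. Therefore
$$|x_n|^2-|x_{n+1}|^2=2\ell_n-|x_{n+1}-x_n|^2\ge\ell_n.$$
For $i\in I_n$, (5) also gives $d_{i,n}^2\le C\ell_n$. By C₁,
$$D_m\le\sum_{n=m}^{m+M}\Big(|x_{n+1}-x_n|+\max_{i\in I_n}d_{i,n}\Big),\tag{7}$$
so $\sum D_m^2<\infty$. If $\lim|x_n|>0$, the norms $|p_{i,n}|$ are eventually bounded away from zero. Then $\eta_n\le C\ell_n$ by (4) and (5). $\square$

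For a non-extrapolated run on cones, we have $\eta_n\le1/2$, and (6) becomes
$$\frac{x_{n+1}}{1-\eta_n}=x_n-\sum_ib_{i,n}(x_n-p_{i,n}),\qquad\tfrac12t_{i,n}\beta_{i,n}\le b_{i,n}\le2t_{i,n}\beta_{i,n},\qquad\sum_ib_{i,n}\le1,\tag{8}$$
where $b_{i,n}=t_{i,n}(\beta_{i,n}-\kappa_{i,n})/(1-\eta_n)$.

### 2.3. Transport along a Chain of Rays

Let $\alpha_*$ and $h_*$ be small absolute constants, fixed in the next proof. A *chain* is a finite or infinite sequence of at least three unit vectors $u_0,u_1,\dots$, with *gaps* $h_1,h_2,\ldots\in(0,h_*]$, such that

- C₄. $1/1.1\le h_{k+1}/h_k\le1.1$ and $0.99h_k\le\angle(u_{k-1},u_k)\le h_k$;
- C₅. $\angle(u_k,u_l)\ge2.4h_k$ whenever $|l-k|\ge3$.

Grouping the rays $\mathbb R_+u_k$ by the residue of $k$ modulo $3$ gives three cones, which will be proximinal in our examples. Let
$$U_k=\{x\ne0:\angle(x,u_k)\le1.1h_k\}.$$
For $x\in U_k$, the nearest point in the cone containing $u_k$ lies on $\mathbb R_+u_k$. Each of the three cones contains a ray within angle $4h_k$ of $x$.

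*Leg $k$* is the following procedure. Use all three cones and $\lambda_n=1$. Give weight $1-2\alpha_*$ to the cone containing $u_k$ and weight $\alpha_*$ to each of the others. Stop as soon as $\angle(x_n,u_k)\le h_k/20$. By C₄, the final point lies in $U_{k+1}$ and makes an angle of at least $h_{k+1}/2$ with $u_{k+1}$, so legs can follow one another.

**Lemma 4.** *Let $(\gamma_n)$ be nonincreasing and $h=h_k$. If leg $k$ starts at time $m$ from $x_m\in U_k$, it remains in $U_k$ and stops at a finite time $m'$. With absolute constants:*

*(i) $\log(|x_m|/|x_{m'}|)\le C\big(h^2+\gamma_m^2+(\gamma_mh)^{2/3}\big)$;*

*(ii) if $\angle(x_m,u_k)\ge h/2$, then $m'-m\ge c\,\gamma_{m'}^4/h^2$.*

**Proof.** Consider a step from $x=x_n$, with $\theta=\angle(x,u_k)\in(h/20,1.1h]$. Let $\beta$ be the coefficient of Lemma 1 for the cone containing $u_k$. The other two angles are at most $80\theta$, so Lemma 2 gives $\beta_{i,n}\le C\beta$ for every $i$.

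Let $y=x_{n+1}/(1-\eta_n)$. In (8), the coefficient of the cone containing $u_k$ is at least $\beta/3$, and the others are at most $C\alpha_*\beta$. For $\alpha_*$ small enough,
$$d(y,\mathbb R_+u_k)\le(1-\beta/4)|x|\sin\theta.$$
Since $\langle x-p_{i,n},x\rangle=d_{i,n}^2$, we also have
$$|y|\ge\langle y,x\rangle/|x|\ge(1-C\beta h^2)|x|.$$
For $h_*$ small enough, the new angle $\theta^+$ is therefore acute, and
$$\sin\theta^+\le(1-\beta/5)\sin\theta.$$

As $\beta\ge ch^2$, the leg stops. Before its last step, the sine has decreased by a factor of at most $22$. Hence the sum of the coefficients $\beta$ over the leg is at most $1+5\log22$.

Lemma 2 gives $\eta_n\le C\beta(\gamma_m^2+(\gamma_mh)^{2/3})$. Together with $\eta_n\le1/2$ and the lower bound on $|y|$, this proves (i). Finally, each step turns the iterate by at most $C\beta h\le Ch^3/\gamma_{m'}^4$, which proves (ii). $\square$

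## 3. A Sharp Strong Convergence Result

**Theorem 1.** *Let $(\gamma_n)$ be nonincreasing.*

*(i) If $\liminf\gamma_n^2\log n>0$, then every run on a finite family of proximinal star-shaped sets converges strongly to a point of $S$.*

*(ii) Otherwise, there are three bounded proximinal star-shaped sets with $S=\{0\}$, and a run with $\lambda_n=1$ and $|x_n|\ge1/2$ for all $n$.*

**Proof.** (i) We may assume $\lim|x_n|>0$, so that $\sum\eta_n<\infty$. For large $n$, (4) and (6) give
$$|x_{n+1}-(1-\eta_n)x_n|\le2\eta_n\gamma_n^{-2}D_n\le C\eta_nD_n\log n.\tag{9}$$
Since $D((1-\eta_n)x_n)\le D_n$, it follows that $D_{n+1}\le(1+C\eta_n\log n)D_n$. By Lemma 3, some $m\in[n/2,n]$ satisfies $D_m\le Cn^{-1/2}$. Consequently,
$$D_n\le Cn^{-1/2}\exp\Big(C\log n\sum_{j\ge n/2}\eta_j\Big)=n^{-1/2+o(1)}.$$
Returning to (9), we get $|x_{n+1}-x_n|\le C\eta_n$. The run has finite length and converges.

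(ii) We build the sets and the run together. A *state* at time $n$ consists of three sets, iterates $x_0,\dots,x_n$, an index $i$ and a number $R>1/2$ such that:

- (a) each set is the union of $\{0\}$ and finitely many segments $[0,z]$ with $|z|\ge|x_n|$, and different sets meet only at $0$;
- (b) $|x_0|=1$, and the iterates obey (1) for these sets;
- (c) $|x_n|-d(x_n,S_i)<R<|x_n|$, and $R\le|x_m|-d_{l,m}$ for all $m<n$ and $l\in I_m$.

By (c), adding points of norm at most $R$ to the sets leaves all previous steps valid. The initial state has $n=0$, three sets equal to $\{0\}$, and $R=3/4$.

Apply Claim 1 below repeatedly, with mutually orthogonal vectors $e$, and take the increasing unions of the sets. If $n$ and $n'$ are the times of consecutive states, then for every $z\in\mathcal H$,
$$\frac{|\langle z,x_{n'}\rangle|}{|x_{n'}|}\le\frac23\,\frac{|\langle z,x_n\rangle|}{|x_n|}+|\langle z,e\rangle|.$$
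Hence the directions of the added segments tend weakly to zero. The distances from any $x$ to these segments therefore tend to $|x|$, so the three sets are proximinal.

We obtain a run with $M=1$, $S=\{0\}$ and $|x_n|>1/2$. The test in Remark 1 fails during the legs because $q_{i,n}\ne0$. It fails at the remaining steps because $|q_{i,n}-x_n|<d_{i,n}$. $\square$

It remains to pass from one state to the next. We move the iterate almost radially to a place where all three distances are tiny, and hold it there until a time $N$ at which $\gamma_N^2\log N$ is small. Enlarging the distances again then costs about $\gamma_N^2\log N$ in norm.

**Claim 1.** *Under the assumptions of Theorem 1(ii), consider a state at time $n$. Let $e$ be a unit vector orthogonal to its sets and iterates, and put*
$$\zeta(s)=\cos s\,\frac{x_n}{|x_n|}+\sin s\,e.$$
*By adding finitely many segments $[0,R\zeta(s)]$, one can reach a state at a time $n'\ge n+2$ with $x_{n'}/|x_{n'}|=\zeta(s')$ and $|\cos s'|\le2/3$. Step $n$ has $I_n=\{i\}$, $\lambda_n=1$ and $|x_{n+1}-x_n|<d_{i,n}$. The other new steps belong to legs.*

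**Proof.** We choose $H>0$ small, and then $N>n+1$ large along a subsequence on which $\gamma_N^2\log N\to0$.

*The new segments.* Let $h_1=1.1^{-L}H$, where $L\ge2$ is the least integer giving $h_1\le\gamma_N^2/N^2$. Multiply the gaps by $1.1$ until they equal $H$. Keep them equal to $H$ until their sum exceeds $1$, and then multiply them by $1.1$ thirty more times. The last gap $h_K$ lies in $[17H,18H]$, and the total is at most $3/2$ for small $H$.

The vectors $u_k=\zeta(h_1+\dots+h_k)$, $0\le k\le K$, form a chain, since $1.1^{-1}+1.1^{-2}+1.1^{-3}>2.48$. Assign the three residue classes bijectively to the three sets, so that $u_1$ goes to $S_i$, and $u_0$ goes to the set containing $x_n$ if there is one. This is possible because $x_n\notin S_i$. Add each segment $[0,Ru_k]$ to its set.

The old directions other than $u_0$ lie off the arc $\zeta([0,3/2])$. For small $H$, they make an angle greater than $100H$ with it. Thus, at points of $U_k$ of norm at most $R$, the enlarged sets have the same nearest points as the cones of the chain. In particular, $D\le4h_k$ at these points.

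*The first step.* For large $N$, we have $|x_n|\cos h_1>R$, and the quantity
$$|x_n-Ru_1|\le|x_n|-R+h_1$$
is smaller than the old distance from $x_n$ to $S_i$. Among the new segments of $S_i$, the one through $u_1$ makes the smallest angle with $x_n$. Hence $p_{i,n}=Ru_1$.

Take $I_n=\{i\}$ and $\lambda_n=1$. By (4),
$$x_{n+1}=(1-\beta)x_n+(\beta-\kappa)Ru_1\in U_1.$$
Moreover $R-h_1\le|x_{n+1}|\le R$. Since $x_{n+1}\ne Ru_1$, we have $|x_{n+1}-x_n|<d_{i,n}$.

*The legs.* Perform legs $1,\dots,K$, ending at time $T$. If leg $2$ ended by time $N$, Lemma 4(ii) would give $N\ge c\gamma_N^4/h_2^2\ge cN^4$, which is false for large $N$. The steps between times $n+1$ and $N$ therefore have length at most $4h_2$, so $|x_N|\ge R-6/N$.

From time $N$ onwards, Lemma 4(i) gives
$$\log\frac{|x_N|}{|x_T|}\le C\Big(H+\gamma_N^2\log\frac N{\gamma_N}+\frac{\gamma_N^{2/3}}H\Big)$$
with an absolute constant. We can thus choose $H$ and then $N$ so that $|x_T|>1/2+72H$.

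*The new state.* Let $n'$ be the first minimizer of $|x_m|-D(x_m)$ over $n<m\le T$, and discard the later iterates. The set containing $Ru_{K-1}$ makes an angle of at least $16H$ with $x_T$, so $D(x_T)>7H$. Since the norms are nonincreasing, $D(x_{n'})>7H$ as well.

Hence $x_{n'}$ belongs to one of the last thirty legs. In particular $n'\ge n+2$, and the direction of $x_{n'}$ is $\zeta(s')$ with $0.9\le s'\le1.6$. Furthermore,
$$1/2<|x_{n'}|-D(x_{n'})<R-7H.$$
Take for the new index a set farthest from $x_{n'}$, and take $R'$ slightly larger than $|x_{n'}|-D(x_{n'})$. The last requirement in (c) holds for $n<m<n'$ because $n'$ is the first minimizer. It holds for $m=n$ because $|x_n|-d_{i,n}\ge R-h_1$, and for $m<n$ because $R'<R$. The other requirements hold by construction. $\square$

## 4. Projections onto Cones

Without extrapolation, cones allow slightly thinner ellipsoids. However, the guarantee of convergence is available only when the limit is trivial.

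**Theorem 2.** *Let $(\gamma_n)$ be nonincreasing. The following are equivalent.*

*(i) Every non-extrapolated run on a finite family of proximinal cones converges strongly.*

*(ii) Every such run with $x_0\notin S$ converges strongly to $0$.*

*(iii) $\sum_{n\ge1}\gamma_n^2/n=\infty$.*

**Proof.** A run starting in $S$ is constant, so (ii) implies (i).

**(iii) implies (ii).** Suppose that $x_0\notin S$ and $\lim|x_n|>0$, so that $\sum\eta_n<\infty$. Since $D$ is positively homogeneous, (6) gives
$$D_{n+1}\ge\Big(1-\sum_it_{i,n}\beta_{i,n}\Big)D_n.\tag{10}$$
The factor is positive. Otherwise $\lambda_n=1$ and every $p_{i,n}$ is zero, which gives $x_{n+1}=0$. Thus $D_n>0$ for all $n$.

For large $n$, we have $p_{i,n}\neq0$ and $\kappa_{i,n}\le1/4$. The convexity of $\beta\mapsto-\log(1-\beta)$ and (3) yield
$$\log\frac{D_n}{D_{n+1}}\le\sum_it_{i,n}\frac{\beta_{i,n}}{1-\beta_{i,n}}=\sum_it_{i,n}\frac{2\kappa_{i,n}}{\gamma_n^2(1-2\kappa_{i,n})}\le\frac{4\eta_n}{\gamma_n^2}.$$
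Put $F_n=\sum_{j<n}4\eta_j/\gamma_j^2$. Then $D_j\ge ce^{-F_n}$ for all $j\le n$. As $\sum D_j^2<\infty$, this forces $F_n\ge\frac12\log n-C$.

The partial sums of $4\eta_j/\gamma_j^2-1/(2j)$ are therefore bounded below. Since $\gamma_j^2$ is nonincreasing, Abel summation shows the same for $4\eta_j-\gamma_j^2/(2j)$. This contradicts (iii) and $\sum\eta_j<\infty$.

**(i) implies (iii).** Assume that $\sum\gamma_n^2/n<\infty$. On the curve (2), take
$$u_k=u(h_1+\dots+h_k),\qquad h_k=1.1^{-l_k}H,$$
where the *levels* $l_k\in\mathbb N$ satisfy $l_1=0$ and $|l_{k+1}-l_k|=1$. The function $r\mapsto\arccos e^{-r^2/2}$ is increasing, at most $r$, and equivalent to $r$ at $0$. Hence we can fix $H$ so small that every such choice of levels gives a chain. Start at $x_0=u_0$ and perform all the legs.

Suppose a leg with gap $h=1.1^{-l}H$ ends at time $m'$. By Lemma 4(ii), either $\gamma_{m'}^4\le h$ or $m'\ge c/h$. In both cases,
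$$\gamma_{m'}\le\Gamma_l:=\max\{h^{1/4},\gamma_{\lfloor c/h\rfloor}\}.$$
The sequence $(\Gamma_l)$ is nonincreasing, and $\sum\Gamma_l^2<\infty$ by Cauchy condensation. In particular, $l\Gamma_l^2\to0$.

Put $L_j'=\lceil\log_{1.1}j\rceil$, and choose increasing integers $L_j>L_j'$ with
$$L_j\Gamma_{L_j}^2+\Gamma_{L_j}^{2/3}\le2^{-j}.$$
Let the levels rise to $L_1$, fall to $L_1'$, rise to $L_2$, fall to $L_2'$, and so on. The gap at level $L_j'$ is comparable to $H/j$, so $\sum h_k=\infty$ and $u_k\rightharpoonup0$. The three cones are therefore proximinal, and $S=\{0\}$.

We now add up the bounds of Lemma 4(i). The first leg at level $l\ge1$ contributes at most $C(\Gamma_{l-1}^2+1.1^{-2l/3})$. Every leg that repeats a level belongs to an excursion from $L_j$ down to $L_j'$ and back to $L_j$. This excursion uses each level at most twice, and $\gamma_n\le\Gamma_{L_j}$ throughout it. It contributes at most
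$$C\big(j^{-2}+L_j\Gamma_{L_j}^2+\Gamma_{L_j}^{2/3}\big).$$
Both series converge, so $\inf|x_n|>0$. Since $S=\{0\}$, the run does not converge strongly. The test in Remark 1 always fails because $q_{i,n}\ne0$. $\square$

## 5. Projections onto Convex Sets

**Theorem 3.** *(i) If $(\gamma_n)$ is nonincreasing and $\liminf n\gamma_n>0$, then every run on a finite family of closed convex sets containing $0$ converges strongly to a point of $S$.*

*(ii) If $n\gamma_n\to0$, there are a closed convex cone, a closed hyperplane through $0$ and a starting point for which the run with $I_n=I$, equal weights and $\lambda_n=1$ does not converge strongly.*

**Proof.** (i) Assume $\lim|x_n|>0$, and consider only large $n$. In the notation of Lemma 1, $\rho$ then stays between two positive constants and $s\le\rho/4$. By (5),
$$\sum_it_{i,n}A_{i,n}\le C\ell_n,\qquad A_{i,n}\le C\ell_n.$$
Put $B=\beta|w|$, so that $|v|^2=A^2+B^2$. From (3),
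$$(1-\beta)|w|\le C\gamma\sqrt A,\qquad B\le CA^{3/2}/\gamma.\tag{11}$$
Since $A\le\gamma\sqrt A+A^{3/2}/\gamma$, these bounds give
$$|x_{n+1}-x_n|+\max_{i\in I_n}d_{i,n}\le C\big(\gamma_n\sqrt{\ell_n}+\ell_n^{3/2}/\gamma_n\big).\tag{12}$$

We first bound the displacement from an almost feasible iterate. Fix $m$ and put $r_n=|x_n-x_m|$. At step $n$, dropping the indices $(i,n)$, convexity of $S_i$ gives $\langle x_n-p,x_m-p\rangle\le dD_m$. Also $\langle v,p-q\rangle\le0$, $\beta d\le A+B$ and $|x_m-p|\le2r_n+D_m$. Therefore (4) implies
$$\langle v,x_m-q\rangle\le\langle v,x_m-p\rangle\le(A+B)D_m+A(2r_n+D_m).$$
By C₃,
$$r_{n+1}^2\le r_n^2+\sum_it_{i,n}\big(2\langle v_{i,n},x_m-q_{i,n}\rangle-|v_{i,n}|^2\big).$$
Using $2BD_m-B^2\le2B^{2/3}D_m^{4/3}$ and (11), we obtain
$$r_{n+1}^2\le r_n^2+C\ell_n\big(r_n+D_m+(D_m^2/\gamma_n)^{2/3}\big).$$
Summing and solving for the largest $r_n$ gives, for every $m'>m$,
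$$\max_{m\le n\le m'}|x_n-x_m|\le D_m+(D_m^2/\gamma_{m'})^{2/3}+C\sum_{m\le n<m'}\ell_n.\tag{13}$$

We apply this at one well-chosen time in each dyadic block. Put $g_j=\gamma_{2^j}$ and $\Sigma_j=\sum_{2^j\le n<2^{j+2}}\ell_n$. The sequence $(\Sigma_j)$ is summable. For large $j$, some $m_j\in[2^j,2^{j+1})$ satisfies
$$\sum_{n=m_j}^{m_j+M}\ell_n\le(M+1)2^{-j}\Sigma_j.$$
By (7) and (12),
$$D_{m_j}^2\le C\big(g_j^22^{-j}\Sigma_j+2^{-3j}\Sigma_j^3/g_{j+2}^2\big).$$
Since $2^jg_{j+2}\ge c$, this gives $D_{m_j}\le C2^{-j/2}$ and
$$\frac{D_{m_j}^2}{g_{j+2}}\le C(f_j\Sigma_j+\Sigma_j^3),\qquad f_j:=\frac{g_j}{2^jg_{j+2}}\le2^{-j}+C(g_j-g_{j+2}).$$
The sequence $(f_j)$ is summable, and $(f_j\Sigma_j)^{2/3}\le f_j^{4/3}+\Sigma_j^{4/3}$. Thus the right side of (13), with $m=m_j$ and $m'=m_{j+1}$, is summable in $j$. The run is a Cauchy sequence.

(ii) Fix a unit vector $e$, and take the curve (2) in $e^\perp$. Put $s_0=0$, $s_{m+1}=s_m+1/(2m+2)$, and
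$$u_m=u(s_m),\qquad\chi_m=\langle u_m,u_{m+1}\rangle,\qquad\nu_m=\chi_mu_m-u_{m+1}.$$
Then $|\nu_m|\le1$ and $\prod\chi_m=\exp(-\pi^2/48)>3/4$. By (2), $u_m$ belongs to
$$K_m=\{z\in e^\perp:\langle z,\nu_j\rangle\le0\text{ for all }j\le m\}.$$
Hoffman's lemma (Appendix A) provides $\Lambda_m\ge1$ such that, for all $x$,
$$d(x,K_m)\le\tfrac13\Lambda_m\max\{|\langle x,e\rangle|,\langle x,\nu_0\rangle,\dots,\langle x,\nu_m\rangle\}.$$

Let $\varepsilon(N)=\sup_{n\ge N}n\gamma_n$ and $G=(32+32\sum\gamma_n^4)^{1/2}$. Choose negative integer powers of two, $\omega_0,\omega_1,\dots$, so small that
$$\omega_{m+1}\le\omega_m^4,\qquad\sum_m(3G\sqrt{\omega_m}+2\omega_m)\le\tfrac14,\qquad\Lambda_m\,\varepsilon(\omega_m^{-2})\le2^{-m}.\tag{14}$$
Our example is
$$S_1=\{x:\langle x,e\rangle\ge\omega_m\langle x,\nu_m\rangle\text{ for all }m\},\qquad S_2=e^\perp,\qquad x_0=u_0.$$
If $z\in K_m$, then $z+\omega_{m+1}|z|e\in S_1$. For any $x$, we have $\omega_m\langle x,\nu_m\rangle\le\langle x,e\rangle+2d(x,S_1)$. Hence
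$$D(z)\le\omega_{m+1}|z|\quad(z\in K_m),\qquad\langle x,\nu_m\rangle\le\frac{3D(x)}{\omega_m},\qquad d(x,K_m)\le\frac{\Lambda_mD(x)}{\omega_m}.\tag{15}$$

Put $y_n=x_n/\prod_{j<n}(1-\eta_j)$ and $\delta_n=D(y_n)$, and let $P_i$ be the projection onto $S_i$. By (8), $y_{n+1}$ is a convex combination of $y_n$, $P_1y_n$ and $P_2y_n$, so $|y_n|\le1$. For all $y$ and $z$,
$$|P_iy-z|^2\le|y-z|^2-d(y,S_i)^2+2d(y,S_i)D(z)\le|y-z|^2-\tfrac12d(y,S_i)^2+2D(z)^2.$$
If $\delta_n\ge\gamma_n^2$, the farther set has $\beta_{i,n}\ge1/4$ by Lemma 2, and thus $b_{i,n}\ge1/16$. In all cases,
$$|y_{n+1}-z|^2\le|y_n-z|^2-\delta_n^2/32+\gamma_n^4+2D(z)^2.\tag{16}$$
Taking $z=0$ gives $\sum\delta_n^2\le G^2$.

By Claim 2 below, $(y_n)$ does not converge strongly. By Claim 3, $\prod(1-\eta_n)>0$, so neither does $(x_n)$. In particular, $D_n>0$ for all $n$. The proof of Claim 3 also shows that $p_{i,n}\ne0$. Hence $D(q_{i,n})\ge(1-\beta_{i,n})D_n>0$ by (4), and the test in Remark 1 never succeeds. $\square$

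**Claim 2.** *We have $|y_n|\ge1/2$ for all $n$, and $(y_n)$ does not converge strongly.*

**Proof.** Choose $n_m\in[\omega_m^{-3},2\omega_m^{-3})$ with $\delta_{n_m}\le G\omega_m^{3/2}$. These times increase, and (15) gives $\langle y_{n_m},\nu_m\rangle\le3G\sqrt{\omega_m}$.

The vector $y_n-P_iy_n$ lies in the polar cone of $S_i$ and has norm at most $1$. Therefore
$$\langle y_{n+1}-y_n,u_m\rangle\ge-D(u_m)\ge-\omega_{m+1}.$$
Over any time interval ending at $n_m$, the quantity $\langle y_n,u_m\rangle$ thus decreases by at most $2\omega_m$. For $a_m=\langle y_{n_m},u_m\rangle$, we get $a_0\ge1-2\omega_0$ and
$$a_{m+1}\ge\langle y_{n_m},u_{m+1}\rangle-2\omega_{m+1}\ge\chi_ma_m-3G\sqrt{\omega_m}-2\omega_{m+1}.$$
By (14), $a_m\ge1/2$ for all $m$. Both assertions follow, because $|y_n|$ is nonincreasing and $u_m\rightharpoonup0$. $\square$

**Claim 3.** *We have $\sum\eta_n<\infty$.*

**Proof.** On the triangle with vertices $y_n$, $P_1y_n$ and $P_2y_n$, the convex function $|\cdot-P_1y_n|+|\cdot-P_2y_n|$ is largest at $y_n$. Hence $d(y_n,S_1)+d(y_n,S_2)$ is nonincreasing. It follows that $\delta_n\le\omega_1$ and $|P_iy_n|\ge1/4$. Lemma 2 then gives $\eta_n\le(4\gamma_n\delta_n)^{2/3}$.

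Put $\Delta_j=\sum_{2^j\le n<2^{j+1}}\delta_n^2$. By Hölder's inequality,
$$\sum_{2^j\le n<2^{j+1}}\eta_n\le C\varepsilon(2^j)^{2/3}\Delta_j^{1/3}.\tag{17}$$
Choose $n\in[2^{j-1},2^j)$ with $\delta_n^2\le G^22^{1-j}$, and let $z$ be the projection of $y_n$ onto $K_m$. Summing (16) from $n$ to $2^{j+1}-1$ and using (15), we obtain
$$\Delta_j\le C\Big(\frac{\Lambda_m^2}{2^j\omega_m^2}+2^j\omega_{m+1}^2+2^{-3j}\Big),$$
where $C$ depends only on $(\gamma_n)$.

Each of the three terms is geometric in $j$. The sum of $\Delta_j^{1/3}$ over the range $\omega_m^{-2}\le2^j<\omega_{m+1}^{-2}$ is therefore at most $C\Lambda_m^{2/3}$. By (14) and (17), this range contributes at most $C2^{-2m/3}$ to $\sum\eta_n$. $\square$

## 6. Applications

### 6.1. The Uniformly Convex Version of Cadzow's Method

In [1, Section 5.2], the method is applied to denoising with a Hankel constraint and a low rank constraint. The Hankel matrices and the matrices of rank at most $r$ both form closed cones.

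**Corollary 1.** *Consider these two cones, with anchor $0$ and constant $\gamma\in(0,1)$. Every non-extrapolated run starting from a matrix of rank greater than $r$ converges to the zero matrix. An arbitrary run converges to zero unless it reaches $S$ in finitely many steps.*

**Proof.** The first assertion is the implication (iii) ⇒ (ii) of Theorem 2, whose proof is valid in any dimension. For the second, suppose $\lim|x_n|>0$. Inequality (10) holds as soon as $\eta_n\le1$, and gives $D_{n+1}\ge(1-2\eta_n/\gamma^2)D_n$. Since $\sum\eta_n<\infty$ and $D_n\to0$, some $D_n$ must vanish. $\square$

This is consistent with [1, Theorem 2], since zero is feasible. It concerns the limit only, and makes no claim about early stopping or rescaled iterates.

### 6.2. Nontrivial Limits for Polyhedral Cones

The choice $\gamma_n=1/(n+2)$ guarantees strong convergence in the convex case by Theorem 3. Unlike a constant aspect ratio, it does not force the limit to be the anchor.

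**Corollary 2.** *Let $S_1,S_2$ be convex polyhedral cones. Take $\gamma_n=1/(n+2)$, $I_n=I$, equal weights and $\lambda_n=1$. If $\langle x_0,z\rangle>0$ for some $z\in S$, the limit of the run is nonzero.*

**Proof.** Normalize $|x_0|=1$ and define $y_n$ as in Section 5. The sequence $\langle y_n,z\rangle$ is nondecreasing, so $\inf|y_n|>0$. Inequality (16) holds for any two closed convex cones, and (17) then holds for large $j$.

Hoffman's lemma gives $d(\cdot,S)\le CD$. Repeating the estimate of Claim 3 with $S$ in place of $K_m$ yields $\Delta_j\le C2^{-j}$. Hence $\sum\eta_n<\infty$, and $\inf|x_n|>0$. $\square$

## 7. Conclusions and Future Work

With a fixed anchor and nonincreasing aspect ratios, the ellipsoids of [1] can be thinned at rate $1/\sqrt{\log n}$ for proximinal star-shaped sets and at rate $1/n$ for closed convex sets. Neither order can be improved. For non-extrapolated runs on general proximinal cones, no such choice both guarantees strong convergence and allows an infeasible start to reach a nonzero solution.

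We have not treated moving anchors. In the convex case, schedules with $0=\liminf n\gamma_n<\limsup n\gamma_n$ also remain to be classified.

## Appendix A. Hoffman's Lemma

We use the following form of Hoffman's bound [13]. It follows from the finite-dimensional statement by projecting onto the span of the vectors $a_j$.

**Lemma 5.** *Let $a_1,\dots,a_m\in\mathcal H$ and $K=\{x:\langle x,a_j\rangle\le0\text{ for all }j\}$. There is $\Lambda>0$ such that, for every $x\in\mathcal H$,*
$$d(x,K)\le\Lambda\max\{0,\langle x,a_1\rangle,\dots,\langle x,a_m\rangle\}.$$
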